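\documentclass[12pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{The Fisher Information of a Hidden Linear Birth-and-Death Process: A Sharp Bound for the Growth Rate under Destructive Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sequencing study removes and counts only a random fraction of a clone. The counts are not Markov, and their Fisher information is an infinite multiple series. We consider a linear birth-and-death process with time-varying rates, sampled destructively at arbitrary fixed times with known sampling fractions. The parameter shifts the growth rate in one direction and leaves the birth rate fixed. When the initial size is Poisson with known mean, we prove that the Fisher information $I$ satisfies $Q\le I\le 2Q$, where $Q$ is the information in the best estimating equation that is linear in the counts. The inequality is non-asymptotic, and the constant $2$ cannot be lowered. The proof rests on an inequality for random walk on an electrical ladder.

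For $n$ visits the equation is evaluated in $O(n)$ operations, accepts zeros between positive counts, and has at most one root. A scale-invariant version does not need the initial size. For mixed Poisson initial sizes of finite variance, the information it loses is bounded independently of the population size. Its high-turnover limit is the approximate MLE of Long and Kimmel.
\end{abstract}

\newpage

\section{Introduction}

Linear birth-death processes (LBDPs) are a standard model for clonal expansion, and the growth rate $\alpha=\lambda-\mu$ is the fitness that studies of clonal hematopoiesis try to measure \cite{fabre,watson}. These studies do not observe the process itself. At each visit a small fraction of the cells is removed and sequenced. The visits are irregular, the depth varies, and a living clone may be missed.

Long and Kimmel \cite{long} reduced the estimation of $\alpha$ to one equation that is linear in the counts. It is fast, invariant to scaling, and defined when some counts are zero. Their motivation was noisy sequencing data, but their equation is derived for exactly observed populations. This leaves a basic question. \emph{When the population is hidden, how much more could the full likelihood learn than a linear equation?} Gaussian approximation cannot settle this, because counts can be small and clones can die out.

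In this paper we answer the question for destructive binomial sampling at fixed times with known fractions. The rates may vary in time, and the parameter shifts the growth rate in one direction at a fixed birth rate. If the initial size is Poisson with known mean, then
\[
Q\le I\le 2Q,
\]
where $I$ is the exact Fisher information and $Q$ is an explicit function of the means and covariances (Theorem~\ref{thm:main}). There is no condition on the population size, the number or spacing of the visits, or the depths, and the constant $2$ is best possible. In this setting, exact maximum likelihood can improve the asymptotic standard error of a linear equation by a factor of at most $\sqrt2$.

We then treat unknown mixed Poisson initial sizes, for which the bounds acquire an additive term (Theorem~\ref{thm:unknown}), and a fixed number of founders, for which the constant is $1+\sup\lambda/\mu$ (Theorem~\ref{thm:fixed}). The estimating equation is monotone in the parameter (Theorem~\ref{thm:mono}). For constant rates and many independent clones with bounded designs, its root attains the linear information even when the birth rate has to be estimated (Theorem~\ref{thm:clt}). The weights must account for the noise: with the weights of \cite{long}, the efficiency can be arbitrarily small.

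The Appendix contains the proofs of the theorems. Its central step is Lemma~\ref{lem:walk}.

\section{Hidden Linear Birth-Death Processes}

\subsection{Definition}

Let $X(t)$ be the size of a population in which each cell independently divides at rate $\lambda(t)>0$ and dies at rate $\mu(t)$, as in \cite{kendall}. Visits take place at fixed times $0=T_0<T_1<\dots<T_n$. At $T_i$ each living cell is removed with known probability $p_i\in(0,1)$, and we record the number $Y_i$ of cells removed. The data are $Y=(Y_1,\dots,Y_n)$.

The growth rate is
\begin{equation}\label{eq:model}
\alpha(t;\theta)=\lambda(t)-\mu(t;\theta)=\alpha_0(t)+\theta z(t),\qquad z(t)\ge0 .
\end{equation}
The functions $\lambda,\alpha_0,z$ are bounded, measurable and free of $\theta$, and $\theta$ ranges over an open interval on which $\mu\geq0$. The usual constant growth rate corresponds to $\alpha_0=0$ and $z=1$. We write
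\[
h(t)=\int_0^t z(u)\,du,\qquad h_i=h(T_i),\qquad H=h_n,
\]
and assume $H>0$. A dot denotes $\partial/\partial\theta$. The Fisher information is
\[
I=\sum_{y}\dot P(Y=y)^2/P(Y=y).
\]
Here $\lambda$ is treated as known. Having to estimate it can only reduce the information on $\theta$, so our upper bounds also apply when both rates are unknown.

\subsection{Estimation of Hidden LBDPs}

For exactly observed counts, Keiding \cite{keiding} studied maximum likelihood at equidistant times. Chen and Hyrien \cite{chen} studied quasi- and pseudo-likelihood, and Davison, Hautphenne and Kraus \cite{davison} developed saddlepoint and Gaussian estimators for unequal gaps. Goodman \cite{goodman} bounded the error of such approximate MLEs as the population grows.

Less is known about information under subsampling. Bean et al.\ \cite{bean15,bean16} studied a pure birth process with binomial detection, in which detected individuals are not removed. They showed that the counts are not Markov of any order, and approximated the Fisher information for two visits. Eshragh et al.\ \cite{eshragh} evaluate it numerically by a generating-function recursion, implemented for up to five visits. Optimal linear estimating equations are classical \cite{godambe}, and versions based on the Kalman smoother have been used for hidden count models \cite{jorgensen}. Their optimality holds within the linear class and does not bound the loss against the likelihood.

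To our knowledge, the following questions have been open for subsampled LBDPs:
\begin{itemize}
\item \textbf{Information:} Is there an explicit approximation to $I$ with a guaranteed relative error for every design?
\item \textbf{Efficiency:} Does a fast estimator have an efficiency guarantee that holds for small populations and shallow samples?
\item \textbf{Stability:} Can such an estimator be free of multiple roots?
\end{itemize}

Two ideas in our proof have earlier sources. Coding sampled individuals by a Markov chain is akin to the contour constructions of Popovic \cite{popovic} and to the occupation fields of Le Jan \cite{lejan}. A factor of two between a branching quantity and an electrical one appears in Lyons' theorem on percolation on trees \cite{lyons}. That theorem bounds a survival probability, and the information inequality needs a different argument.

\section{The Law of the Sampled Counts}

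\subsection{A Continued Fraction}

The expected population per founder, just before any sampling at time $t$, is
\[
a(t)=\exp\Big(\int_0^t\alpha(u;\theta)\,du\Big)\prod_{i\ge1:\,T_i<t}(1-p_i).
\]
Put $a_i=a(T_i)$ and
\begin{equation}\label{eq:ml}
m_i=p_ia_i,\qquad \ell_i=\int_{T_{i-1}}^{T_i}\frac{\lambda(t)}{a(t)}\,dt,\qquad c_i=\frac1{\ell_i}.
\end{equation}

\begin{lemma}\label{lem:pgf}
If $X(0)=1$, then $\E\prod_i s_i^{Y_i}=1-w_1(s)$, where $w_{n+1}=0$ and
\begin{equation}\label{eq:cf}
u_i=m_i(1-s_i)+w_{i+1},\qquad w_i=\frac{u_i}{1+\ell_iu_i}.
\end{equation}
\end{lemma}

\begin{proof}
Define $u_i/a_i$ as one minus the generating function of the counts descending from one cell just before $T_i$. Define $w_i/a(T_{i-1}+)$ likewise for one cell just after $T_{i-1}$. The first identity follows by conditioning on whether the cell is sampled at $T_i$. Between visits, Kendall's formula \cite{kendall} for the progeny $X$ of one cell reads
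\[
\frac1{a(T_{i-1}+)(1-\E s^X)}=\frac1{a_i(1-s)}+\ell_i ,
\]
which gives the second.
\end{proof}

Thus $w_1$ is the conductance of a ladder with series resistances $\ell_i$ and shunt conductances $m_i(1-s_i)$. We have $\dot m_i/m_i=h_i$. The number $k_i:=\dot c_i/c_i$ is the average of $h(t)$ over $[T_{i-1},T_i]$ with weight $\lambda/a$. Since $z\ge0$,
\begin{equation}\label{eq:interlace}
0=h_0\le k_1\le h_1\le k_2\le\dots\le k_n\le h_n .
\end{equation}

\subsection{Means and Covariances}

Suppose that $X(0)$ is Poisson with a possibly random mean $Z_0$. Define successively
\begin{equation}\label{eq:cox}
J_i\sim\text{Poisson}(Z_{i-1}/\ell_i),\qquad Z_i\sim\text{Gamma}(\text{shape }J_i,\text{ scale }\ell_i),\qquad Y_i\sim\text{Poisson}(m_iZ_i),
\end{equation}
with $Z_i=0$ if $J_i=0$. Since $\E[e^{-uZ_i}\mid Z_{i-1}]=\exp\{-Z_{i-1}u/(1+\ell_iu)\}$, these counts have generating function $\E e^{-Z_0w_1}$. They therefore have exactly the law of the data.

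Let $W_i=Y_i/m_i$, $h=(h_1,\dots,h_n)^\top$, and
\[
M=\diag(m_i),\qquad L_{ij}=\ell_1+\dots+\ell_{\min(i,j)},\qquad \Sigma=M^{-1}+2L .
\]
If $Z_0=x$ is constant, \eqref{eq:cox} gives $\E W=x\one$ and $\Cov W=x\Sigma$. As $W$ is then compound Poisson, one founder has mean $\one$ and second-moment matrix $\Sigma$. For any initial law with mean $x$ and finite variance it follows that
\begin{equation}\label{eq:moments}
\E W=x\one,\qquad \Cov W=x\Sigma+\{\Var X(0)-x\}\one\one^\top .
\end{equation}

\section{A Linear Estimator for the Hidden LBDP}

\subsection{Derivation}

For a number $b$, consider the weights $v=M^{-1}\Sigma^{-1}(h-b\one)$ and their tail sums $F_i=\sum_{j\ge i}m_jv_j$. With $v_0=-b$ and $F_{n+1}=0$, the relation $h-v=b\one+2LMv$ becomes
\begin{equation}\label{eq:tri}
m_iv_i=F_i-F_{i+1},\qquad 2\ell_iF_i=(h_i-h_{i-1})-(v_i-v_{i-1}),\qquad 1\le i\le n .
\end{equation}
This system is tridiagonal. Given \eqref{eq:ml}, it is solved in $O(n)$ operations, and it makes sense for every real $\theta$.

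\subsubsection{Case 1: Known Mean Initial Size}

Take $b=0$ and set
\begin{equation}\label{eq:known}
\Psi(\theta)=\sum_{i=1}^n v_i(\theta)\{Y_i-xm_i(\theta)\},\qquad Q=x\,h^\top\Sigma^{-1}h .
\end{equation}
For a Poisson initial size, \eqref{eq:moments} gives $\E\Psi=0$ and $\Var\Psi=-\E\dot\Psi=Q$. The information $(\E\dot\Psi)^2/\Var\Psi$ of this equation is therefore $Q$. By Cauchy--Schwarz, no unbiased estimating function affine in $Y$ has more. We call $Q/I$ its efficiency.

\subsubsection{Case 2: Unknown Initial Size}

Choose $b$ so that $F_1=0$, and set
\begin{equation}\label{eq:free}
\Psi^\circ(\theta)=\sum_{i=1}^n v_i(\theta)Y_i,\qquad Q^\circ=x\min_{b'}\,(h-b'\one)^\top\Sigma^{-1}(h-b'\one).
\end{equation}
The minimum is attained at $b'=b$. For every initial law of finite variance, $\E\Psi^\circ=0$ and $\Var\Psi^\circ=-\E\dot\Psi^\circ=Q^\circ$. The equation $\Psi^\circ=0$ does not involve $x$, and rescaling the counts leaves its root unchanged. Neither equation divides by a count, so zeros need no special treatment.

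\subsection{Properties}

\subsubsection{Efficiency for Every Design}

\begin{theorem}\label{thm:main}
In model \eqref{eq:model}, let $X(0)$ be Poisson with known mean $x>0$. For all $n$, all times $T_i$ and all sampling fractions $p_i$,
\[
Q\le I\le 2Q .
\]
The constant $2$ cannot be lowered. For any constant rates $\lambda>\mu>0$, with $z=1$, the supremum of $I/Q$ over $x$ and the design equals $2$.
\end{theorem}

The proof arranges the sampled descendants of each founder in a random order, so that their visit labels form a reversible Markov chain. Revealing this order can only add information. We bound the information of the chain by its Dirichlet form, which equals $h^\top(M^{-1}+L)^{-1}h$ per founder. This is the formula for $Q/x$ with $L$ in place of $2L$.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] A design that maximizes $Q$ within any class of designs has at least half the Fisher information of every design in that class.
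\item[(b)] If $[\theta_0-\delta,\theta_0+\delta]$ lies in the parameter interval, every estimator $\tilde\theta$ based on $K$ independent copies of $Y$ satisfies
\[
\sup_{|\theta-\theta_0|\le\delta}\E_\theta(\tilde\theta-\theta)^2\ge\big\{2Ke^{\delta H}Q(\theta_0)+\pi^2/\delta^2\big\}^{-1}.
\]
\end{enumerate}
\end{corollary}

Part (a) is immediate. For (b), \eqref{eq:interlace} gives $0\preceq-\dot\Sigma\preceq H\Sigma$, so $0\le\dot Q\le HQ$. The claim follows from the van Trees inequality \cite{gill} with a squared-cosine prior.

\subsubsection{Efficiency with Unknown Initial Size}

Let $X(0)$ be Poisson with random mean $e^\zeta\xi$, where $\xi\ge0$ has a law free of $(\theta,\zeta)$, with mean $x>0$ and finite variance. Let $S_\theta$ and $S_\zeta$ be the scores of $Y$ at $\zeta=0$. The information on $\theta$ when the scale $\zeta$ is unknown is
\[
I^\circ=\min_{b}\E(S_\theta-bS_\zeta)^2\le I .
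\]

\begin{theorem}\label{thm:unknown}
For this initial law and every design:
\begin{enumerate}
\item[(a)] $Q^\circ\le I^\circ\le Q^\circ+2nH^2$. If $\xi$ is constant, then also $I\le Q+2nH^2$.
\item[(b)] If $X(0)$ is a mixture of geometric laws on $\{0,1,2,\dots\}$, then
\[
I^\circ\le I\le 2Q^\circ+\tfrac54H^2P(Y\neq0).
\]
\end{enumerate}
\end{theorem}

Since $Q^\circ$ is proportional to $x$, part (a) gives efficiency $1-O(1/x)$ for a fixed design. The bound in (b) has no dependence on the number of visits. Its hypothesis allows the point mass at zero as a component, and it is natural for mutant clones. Indeed, the progeny of one cell has $P(0)=A$ and $P(j)=(1-A)(1-B)B^{j-1}$ for $j\geq1$, which is such a mixture when $A+B\ge1$. For constant $\lambda>\mu>0$, this holds once the age of the clone reaches $\log(\lambda/\mu)/(\lambda-\mu)$.

Some additive term is unavoidable. With one visit, $Q^\circ=0$. However, changing $(\theta,\zeta)$ at a fixed mean changes the variance of $Y_1$, so $I^\circ>0$.

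\subsubsection{Monotonicity of the Estimating Equation}

\begin{theorem}\label{thm:mono}
For every nonnegative data vector $Y$, the function $\Psi$ is strictly decreasing on $\mathbb R$. If $Y\neq0$ and $h_n>h_1$, so is $\Psi^\circ$.
\end{theorem}

The data need not follow the model, and any positive working birth rate may be used in the weights. Each equation, and any sum of them over clones, has at most one root. When a root exists, bisection finds it.

\subsubsection{Asymptotic Normality with Unknown Birth Rate}

Suppose the rates are constant, $\theta=\alpha$, and $K$ clones are observed. Let $\tilde\alpha$ solve $\sum_{\rm clones}\Psi^\circ=0$ with any fixed positive working birth rate. Evaluate $a$, $m_i$ and $W_i$ at $\tilde\alpha$, and put
\begin{equation}\label{eq:lambda}
\hat\lambda=\frac{\sum_{\rm clones}\sum_{i\ge2}\big\{(W_i-W_{i-1})^2-W_i/m_i-W_{i-1}/m_{i-1}\big\}}{2\sum_{\rm clones}\sum_{i\ge2}W_{i-1}\int_{T_{i-1}}^{T_i}dt/a(t)} .
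\end{equation}
Let $\hat\alpha$ solve the same equation with birth rate $\hat\lambda$.

\begin{theorem}\label{thm:clt}
Let the clones, together with their designs, be independent and identically distributed, and let the constant-rate model hold given the design. Assume that $n\ge2$ is bounded, that the gaps $T_i-T_{i-1}$ lie in a compact subset of $(0,\infty)$, that the $p_i$ lie in a compact subset of $(0,1)$, and that $0<\E X(0)^2<\infty$. As $K\to\infty$, the estimators exist with probability tending to one, $\hat\lambda$ is consistent, and
\[
\sqrt K(\hat\alpha-\alpha)\xrightarrow{d}N(0,1/\E Q^\circ),
\]
where the expectation is over the design. If $X(0)$ is Poisson with a common known mean given the design, using $\Psi$ in the last step gives limiting variance $1/\E Q$.
\end{theorem}

\subsection{Extension to Fixed Founders, Amplification and Covariates}

\begin{theorem}\label{thm:fixed}
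In model \eqref{eq:model}, let $X(0)=N\geq1$ be fixed and known, and suppose that $\lambda(t)\le\rho\,\mu(t;\theta)$ for all $t\le T_n$. Let $Q_N=N\,h^\top(\Sigma-\one\one^\top)^{-1}h$ be the information of the best linear equation. Then, for every design,
\[
Q_N\le I\le(1+\rho)Q_N .
\]
\end{theorem}

For constant rates the efficiency is thus at least $\mu/(\lambda+\mu)$, even with a single founder.

Theorem~\ref{thm:main} also extends to amplification noise. Suppose that the sampled cells yield independent signals with a common law free of $\theta$, with mean $1$ and second moment $\kappa$, and that only the total signal at each visit is recorded. This cannot increase $I$, and it replaces $\Sigma$ by $\kappa M^{-1}+2L$. By the stronger bound \eqref{eq:strong} in the Appendix, the best linear equation has efficiency at least $1/\max(2,\kappa)$. The factor $2$ is unchanged if the coefficient of variation of the signal is at most $1$.

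Finally, let independent clones have parameters $\theta_j=d_j^\top\vartheta$, where the covariates $d_j$ might record mutation type or exposure. If each clone satisfies the assumptions of Theorem~\ref{thm:main}, the information matrix $\sum_jI_jd_jd_j^\top$ lies between $\sum_jQ_jd_jd_j^\top$ and twice that matrix. By Theorem~\ref{thm:mono}, $\sum_jd_j\Psi_j(d_j^\top\vartheta)$ is the gradient of a concave function. Regression of fitness on covariates is therefore a convex problem.

\section{Comparison with the Approximate MLE}

Take constant rates and $n\ge2$, and write $t_i=T_i-T_{i-1}$ and $\hat X_i=Y_i/p_i$. Summation by parts gives $\Psi^\circ=\sum_{i\ge2}F_i(W_i-W_{i-1})$. Let $\lambda\to\infty$ with $\alpha$ fixed. Then $\sum_im_iv_i^2\le Q^\circ/x\to0$, so \eqref{eq:tri} yields
\begin{equation}\label{eq:LK}
2\lambda\Psi^\circ(\alpha)\longrightarrow\sum_{i=2}^n\frac{\alpha t_i}{e^{\alpha t_i}-1}\Big\{\hat X_i-(1-p_{i-1})e^{\alpha t_i}\hat X_{i-1}\Big\}.
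\end{equation}
This is $\alpha$ times the estimating function of \cite{long}, applied to the estimated sizes and corrected for the removed cells. Those weights are therefore the right ones when demographic noise dominates sampling noise.

In the opposite regime they can lose most of the information. Take $\alpha=0$, equal gaps $\tau$ and $p_i=p\to0$, so that $p\Sigma$ tends to the identity matrix. To leading order, \eqref{eq:LK} uses only $Y_n-Y_1$, and its information is asymptotic to $xp\tau^2(n-1)^2/2$. In contrast, $Q^\circ\sim xp\tau^2n(n^2-1)/12$. The ratio tends to
\[
\frac{6(n-1)}{n(n+1)},
\]
which is $0.80$ for five visits, about $0.49$ for ten, and tends to zero as $n$ grows.

\section{Discussion}

For a destructively sampled LBDP with a Poisson initial size of known mean, the first two moments determine the Fisher information on the growth rate to within a factor of two. This supports the choice made in \cite{long} of one linear equation in place of the likelihood, provided that its weights are replaced by those of \eqref{eq:tri}.

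Two assumptions of Theorem~\ref{thm:main} cannot simply be dropped. The first is $z\ge0$: if $z$ changes sign, the means can be free of $\theta$ while the covariances are not. The second is the removal of sampled cells, which is how sequencing works but is not the scheme of \cite{bean15,bean16,eshragh}. To see that it matters, take a pure death process. Detect each cell with probability $p$ at time $0$ without removing it, and later count all survivors, each of which has survived with probability $a$. As $x\to0$, the outcomes $(1,1)$, $(0,1)$ and $(1,0)$ give information $a+pa^2/(1-a)$ per founder on $\log a$. The linear information is $a/(1-pa)$, and the ratio is unbounded as $a\to1$.

We have assumed known sampling fractions and visit times that do not depend on the path. We make no efficiency claim for $\hat\lambda$, or for a model in which $\mu$ is known and only $\lambda$ varies. A comparably explicit description of the information on the birth rate remains open.

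\newpage

\section{Appendix}

We use two standard facts. The first is data processing: by Cauchy--Schwarz, summing out a variable cannot increase $\sum\dot P^2/P$, for finite measures as well as probabilities. The second is the information inequality for linear functions of $Y$. It applies whenever the information is locally bounded, because
\[
\sum_{|y|>R}|y|\,|\dot P(y)|\le\big\{I\,\E[|Y|^2;|Y|>R]\big\}^{1/2}.
\]
The right side tends to zero locally uniformly as $R\to\infty$, by \eqref{eq:moments} and Dini's theorem, so $\E Y$ can be differentiated term by term. The information is locally bounded in each case below. This gives the lower bounds in Theorems~\ref{thm:main}, \ref{thm:unknown} and~\ref{thm:fixed}, and it remains to prove the upper bounds.

\subsection{Proof for Theorem \ref{thm:main}}

Lemmas~\ref{lem:walk} and~\ref{lem:founder} hold for any positive smooth functions $m_i(\theta)$ and $c_i(\theta)$ whose logarithmic derivatives satisfy \eqref{eq:interlace}.

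\subsubsection{An inequality for random walk on the ladder}

Form a network with \emph{nodes} $1,\dots,n$ and \emph{terminals} $0,\dots,n$. Terminal $0$ is joined to node $1$ by the conductance $\gamma_0=c_1$. For $i\ge1$, terminal $i$ is joined to node $i$ by $\gamma_i=m_i$. For $i\ge2$, nodes $i-1$ and $i$ are joined by $c_i$. Number the $2n$ edges in the order $c_1,m_1,\dots,c_n,m_n$. By \eqref{eq:interlace}, their logarithmic derivatives satisfy $\beta_1\le\dots\le\beta_{2n}$. Put $\eta_i=\dot\gamma_i/\gamma_i$, so that $\eta_0=k_1$ and $\eta_i=h_i$ for $i\ge1$.

The random walk leaves a node along an edge chosen in proportion to its conductance, and stops when it reaches a terminal. Let $\W$ be the finite measure on paths obtained by starting from each terminal $i$ with mass $\gamma_i$ and stepping to its node. The weight of a path is the product of the conductances it traverses, divided by the product of the total conductances at the nodes it visits, both with multiplicity. Hence $\W$ is invariant under reversal. Let $U$ and $V$ be the first and last terminals of the path, and define
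\[
C_{ij}=\W(U=i,V=j),\qquad g_{ij}=\dot C_{ij}/C_{ij}.
\]
Then $C_{ij}=C_{ji}>0$ and $\sum_{j=0}^nC_{ij}=\gamma_i$.

\begin{lemma}\label{lem:walk}
We have $g_{0j}\le\eta_j$ for all $j$, and
\[
\sum_{i,j=0}^nC_{ij}(g_{ij}-\eta_i)^2\le\sum_{0\le i<j\le n}C_{ij}(\eta_j-\eta_i)^2 .
\]
\end{lemma}

\begin{proof}
For $1\le e<2n$, call the edges numbered at most $e$ \emph{left of $e$} and the others \emph{right of $e$}. A terminal is on the same side as its edge. The two sides share exactly one node, $o_e=\lceil e/2\rceil$. Let $\chi_e(i)$ indicate that terminal $i$ is right of $e$, and let $\pi_e$ be the probability that the walk from $o_e$ ends right of $e$. Define
\[
\Delta_e=1\{\text{the path visits }o_e\}\,\{\chi_e(V)-\pi_e\},\qquad \delta_e=\beta_{e+1}-\beta_e\ge0 .
\]
Note that $\eta_i=\beta_1+\sum_e\delta_e\chi_e(i)$.

\emph{Step 1: a formula for $g_{ij}$.} Multiply the conductances right of $e$ by $\exp(\varepsilon)$, and take logarithmic derivatives at $\varepsilon=0$. A path from $i$ that avoids $o_e$ stays on one side and has one more edge than nodes. Its weight therefore has logarithmic derivative $\chi_e(i)$.

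Split the other paths from $i$ to $j$ at their first and last visits to $o_e$. Their total weight is $A_iGA_j$. Here $G$ is the total weight of the middle segments, and $A_i$ is the $\W$-mass of paths from $i$ that reach $o_e$. The quantity $A_i$ depends only on the conductances on the side of $i$, and is homogeneous of degree one in them. The walk from $o_e$ ends at $j$ with probability $GA_j$. Hence $G=1/\sum_jA_j$, and $G$ has logarithmic derivative $-\sum_jGA_j\chi_e(j)=-\pi_e$. So $A_iGA_j$ has logarithmic derivative $\chi_e(i)+\chi_e(j)-\pi_e$.

Combining the two kinds of path, $C_{ij}$ has logarithmic derivative $\chi_e(i)+\W[\Delta_e\mid U=i,V=j]$. Multiplying all conductances by $\exp(\varepsilon)$ gives logarithmic derivative $1$. The chain rule now yields
\begin{equation}\label{eq:g}
g_{ij}-\eta_i=\W\Big[\sum_e\delta_e\Delta_e\,\Big|\,U=i,V=j\Big].
\end{equation}
Since $\Delta_e\le\chi_e(V)$ and $\eta_0=\beta_1$, this proves $g_{0j}\le\eta_j$.

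\emph{Step 2: two cuts.} We claim that, for $e\le e'$,
\begin{equation}\label{eq:pair}
\W[\Delta_e\Delta_{e'}]\le\W(U\text{ left of }e,\ V\text{ right of }e').
\end{equation}
Write $o,o',\pi,\pi'$ for $o_e,o_{e'},\pi_e,\pi_{e'}$. Let $f$ be the probability that the walk from $o$ visits $o'$, and $f'$ the probability that the walk from $o'$ visits $o$. Let $\omega$ and $\omega'$ be the masses of paths that first enter $\{o,o'\}$ at $o$ and at $o'$, respectively. If $o=o'$, take $f=f'=1$ and $\omega'=0$.

The events $E=\{V\text{ left of }e\}$ and $E'=\{V\text{ right of }e'\}$ are disjoint. From $o$ they have probabilities $1-\pi$ and $f\pi'$. From $o'$ they have probabilities $f'(1-\pi)$ and $\pi'$. The product $\Delta_e\Delta_{e'}$ vanishes unless the path visits both nodes, and then it equals
\[
(1-\pi-1_E)(1_{E'}-\pi').
\]
Started from either node, one of these two factors has mean zero, so the product has mean $-\Cov(1_E,1_{E'})=P(E)P(E')$. Apply the strong Markov property at the first time by which both nodes have been visited:
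\[
\W[\Delta_e\Delta_{e'}]=\omega f\cdot f'(1-\pi)\pi'+\omega'f'\cdot(1-\pi)f\pi'=(\omega f'+\omega'f')\,(1-\pi)f\pi' .
\]

On the other hand, the paths that visit $o$ have mass $\omega+\omega'f'$. A fraction $1-\pi$ of them end left of $e$, so by reversal the same fraction start left of $e$. Every path counted on the right of \eqref{eq:pair} visits $o$. By the strong Markov property at the first such visit, that right side equals
\[
(\omega+\omega'f')\,(1-\pi)f\pi' .
\]
Since $f'\le1$, this proves \eqref{eq:pair}.

\emph{Step 3: summation.} By \eqref{eq:g}, Jensen's inequality, \eqref{eq:pair} and $\delta_e\ge0$,
\begin{align*}
\sum_{i,j}C_{ij}(g_{ij}-\eta_i)^2&\le\sum_{e,e'}\delta_e\delta_{e'}\W[\Delta_e\Delta_{e'}]\\
&\le\sum_{e,e'}\delta_e\delta_{e'}\,\W\big(U\text{ left of }\min(e,e'),\ V\text{ right of }\max(e,e')\big).
\end{align*}
For $i<j$, the difference $\eta_j-\eta_i$ is the sum of $\delta_e$ over the cuts that separate $i$ from $j$. The last line therefore equals $\sum_{i<j}C_{ij}(\eta_j-\eta_i)^2$.
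\end{proof}

\subsubsection{The information from one founder}

Let $q=w_1(0)$, and write $q-w_1(s)=\sum_{y\ne0}\nu(y)\prod_is_i^{y_i}$. By Lemma~\ref{lem:pgf}, $\nu(y)$ is the probability that one founder produces the nonzero count vector $y$. Put
\[
I_*=\sum_{y\ne0}\dot\nu(y)^2/\nu(y),\qquad\Sigma_1=M^{-1}+L .
\]

\begin{lemma}\label{lem:founder}
We have $I_*\le h^\top\Sigma_1^{-1}h$. Moreover, $\one^\top\Sigma_1^{-1}\one=q$ and $0\le\dot q\le\one^\top\Sigma_1^{-1}h\le qH$.
\end{lemma}

\begin{proof}
The matrix $D=L^{-1}$ has quadratic form $\sum_ic_i(y_i-y_{i-1})^2$, with $y_0=0$. So $D+M$ has the total conductances of the nodes on its diagonal and the entries $-c_i$ beside it. Let $R=(D+M)^{-1}$. Expanding $R$ as a sum over paths gives, for $i,j\ge1$,
\[
C_{ij}=m_iR_{ij}m_j,\qquad C_{0j}=c_1R_{1j}m_j,\qquad C_{00}=c_1^2R_{11}.
\]
Thus $\Sigma_1^{-1}=M-MRM$ has off-diagonal entries $-C_{ij}$ and row sums $C_{0i}$. Recalling that $h_0=0$, we obtain
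\begin{equation}\label{eq:dirichlet}
\Sigma_1^{-1}\one=(C_{0j})_{j\ge1},\qquad h^\top\Sigma_1^{-1}h=\sum_{0\le i<j\le n}C_{ij}(h_j-h_i)^2 .
\end{equation}

Let $S=\diag(s_i)$. Eliminating the nodes $n,\dots,2$ in turn and using \eqref{eq:cf} gives $[(D+M-MS)^{-1}]_{11}=1/(c_1+u_1)$. Therefore
\[
w_1(s)=c_1-c_1^2\big[(D+M-MS)^{-1}\big]_{11}=c_1-c_1^2\sum_{r\ge0}\big[R(MSR)^r\big]_{11}.
\]
The term $r=0$ gives $q=c_1-C_{00}=\sum_{j\ge1}C_{0j}$. The other terms show that $\nu(y)$ is the sum of
\begin{equation}\label{eq:word}
C_{0i_1}\,\frac{C_{i_1i_2}}{m_{i_1}}\cdots\frac{C_{i_{r-1}i_r}}{m_{i_{r-1}}}\,\frac{C_{i_r0}}{m_{i_r}}
\end{equation}
over the finitely many words $i_1\dots i_r$ in which each letter $i\in\{1,\dots,n\}$ occurs $y_i$ times.

The weights \eqref{eq:word} are those of a Markov chain with initial measure $C_{0j}$ and transition probabilities $C_{ij}/m_i$, stopped at $0$. Its length has geometric tails. Its occupation measure is $(m_j)$, the unique solution of $m_j=C_{0j}+\sum_{i\ge1}m_i(C_{ij}/m_i)$. The logarithmic derivative of \eqref{eq:word} is
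\[
g_{0i_1}+\sum_{l=1}^r(g_{i_li_{l+1}}-h_{i_l}),\qquad i_{r+1}=0,
\]
and each term of the sum has conditional mean zero given the preceding letters. Data processing and orthogonality give
\[
I_*\le I_{\rm word}:=\sum_{j\ge1}C_{0j}g_{0j}^2+\sum_{i\ge1}\sum_{j\ge0}C_{ij}(g_{ij}-h_i)^2 .
\]
In Lemma~\ref{lem:walk}, drop the term $i=j=0$ and expand the squares that contain $\eta_0=k_1$. With \eqref{eq:dirichlet}, this gives
\[
I_{\rm word}\le h^\top\Sigma_1^{-1}h-2k_1\sum_{j\ge1}C_{0j}(h_j-g_{0j})\le h^\top\Sigma_1^{-1}h .
\]

Finally, $\dot q=\sum_{j\ge1}C_{0j}g_{0j}\le\sum_{j\ge1}C_{0j}h_j\le qH$, and the middle sum is $\one^\top\Sigma_1^{-1}h$. Also $\dot q\ge0$, because \eqref{eq:cf} shows that $q$ increases with every $m_i$ and $c_i$.
\end{proof}

\subsubsection{The upper bound and its sharpness}

If $X(0)$ is Poisson with mean $x$, the numbers of founders that produce each $y\ne0$ are independent Poisson variables with means $x\nu(y)$. Their information is $xI_*$, and they determine $Y$. Since $\Sigma\preceq2\Sigma_1$,
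\begin{equation}\label{eq:strong}
I\le xI_*\le x\,h^\top(M^{-1}+L)^{-1}h\le2Q .
\end{equation}

For sharpness, take constant $\lambda>\mu>0$, $z=1$, and one visit at time $T$ with fixed $p_1$. Then $\nu(y)=q(1-B)B^{y-1}$, where $B=\ell_1m_1/(1+\ell_1m_1)$ and $q=m_1(1-B)$. Direct calculation gives
\[
I_*=q\big[\{(1-B)T+Bk_1\}^2+B(T-k_1)^2\big],\qquad Q/x=qT^2/(1+B).
\]
As $x\to0$, for each $y\geq1$, $P(Y=y)/x$ and its derivative converge to $\nu(y)$ and $\dot\nu(y)$. Fatou's lemma and \eqref{eq:strong} give $I/x\to I_*$. As $T\to\infty$, we have $B\to1$ and $k_1\to1/\alpha$, so $I_*/(Q/x)\to2$. \qed

\subsection{Proof for Theorem \ref{thm:unknown}}

\subsubsection{The sign of the tail sums}

\begin{lemma}\label{lem:sign}
In both Case 1 and Case 2, $F_i\ge0$ for all $i$, and the numbers $r_i=h_i-v_i$ satisfy $0\le b=r_0\le r_1\le\dots\le r_n\le H$.
\end{lemma}

\begin{proof}
Suppose that $F$ has a negative minimum at $i$. Then $i\le n$, and $i\ge2$ in Case 2. By \eqref{eq:tri}, $v_i\le0\le v_{i-1}$, where we use $v_0=0$ if $i=1$. Hence $h_i-h_{i-1}=2\ell_iF_i+v_i-v_{i-1}<0$, a contradiction.

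It follows that $r_i-r_{i-1}=2\ell_iF_i\ge0$ and $r_n=H-F_n/m_n\le H$. In Case 1, $r_0=0$. In Case 2, $r_0=r_1=h_1+F_2/m_1\ge0$.
\end{proof}

\subsubsection{Proof of part (a)}

Fix the Case 2 values of $b,v,F,r$ at the true $\theta$. Consider the path $(\theta+\varepsilon,\zeta=-\varepsilon b)$ and the representation \eqref{eq:cox}. As complete data take $Y$, $J$ and the rescaled variables $e^{\varepsilon r_i}Z_i$, $0\le i\le n$. The first rescaled variable equals $\xi$, whose law does not depend on $\varepsilon$.

In these variables, the Poisson mean of $Y_i$, the Poisson mean of $J_i$ and the gamma scale have logarithmic derivatives $v_i$, $k_i-r_{i-1}$ and $r_i-k_i$. The complete score at $\varepsilon=0$ is
\[
\sum_i\Big\{v_i(Y_i-m_iZ_i)+(k_i-r_{i-1})\Big(J_i-\frac{Z_{i-1}}{\ell_i}\Big)+(r_i-k_i)\Big(\frac{Z_i}{\ell_i}-J_i\Big)\Big\}.
\]
Given $\xi$, the complete model is a smooth curved exponential family whose score has variance $O(\xi)$, locally uniformly. We may therefore differentiate under the integral, and the score of $Y$ is the conditional expectation of the complete score. The same applies for any $b$, so the information along every such path is locally bounded.

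Condition first on $(Z,Y)$, and put $\bar J_i=\E[J_i\mid Z_{i-1},Z_i]$. Using $r_i-r_{i-1}=2\ell_iF_i$, the score becomes
\begin{equation}\label{eq:split}
\sum_i\big\{v_i(Y_i-m_iZ_i)+F_i(Z_i-Z_{i-1})\big\}+\sum_i\Big(\frac{r_{i-1}+r_i}2-k_i\Big)\sigma_i,
\end{equation}
where $\sigma_i=(Z_{i-1}+Z_i)/\ell_i-2\bar J_i$. By \eqref{eq:tri}, the first sum equals $\sum_iv_iY_i-F_1Z_0=\Psi^\circ$.

Now condition on $Z_{i-1}$, and write $u=Z_{i-1}/\ell_i$ and $u'=Z_i/\ell_i$. From \eqref{eq:cox}, the variable $u+u'-2J_i$ has mean $0$, variance $2u$, and covariance $0$ with $u'$. Hence $\sigma_i$ has conditional mean zero and is conditionally uncorrelated with $Z_i$. The $\sigma_i$ are therefore orthogonal to each other and to the first sum in \eqref{eq:split}.

We claim that $\E\sigma_i^2\le2$. Given $u'>0$, the probability of $J_i=j\geq1$ is proportional to $(uu')^j/\{j!(j-1)!\}$. With $y=2\sqrt{uu'}$, this gives
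\[
\E[J_i(J_i-1)\mid u,u']=uu',\qquad 2\bar J_i=y\,\mathcal I_0(y)/\mathcal I_1(y),
\]
where $\mathcal I_0,\mathcal I_1$ are modified Bessel functions. Since $\E[\bar J_i\mid u]=u$,
\[
\E[\sigma_i^2\mid u]=2u-4\,\E[\Var(J_i\mid u,u')\mid u]=\E\big[(2\bar J_i)^2-2\bar J_i-y^2\,\big|\,u\big].
\]
Amos' inequality \cite{amos} states that $\mathcal I_1(y)/\mathcal I_0(y)\ge y/\{\frac12+(y^2+\frac94)^{1/2}\}$ for $y>0$. It shows that the last integrand is at most $2$ when $u'>0$. The integrand is $0$ when $u'=0$, so the claim follows.

By Lemma~\ref{lem:sign} and \eqref{eq:interlace}, the coefficient of each $\sigma_i$ in \eqref{eq:split} has absolute value at most $H$. Thus \eqref{eq:split} has variance at most $Q^\circ+2nH^2$. Conditioning on $Y$ gives $I^\circ\le Q^\circ+2nH^2$. If $\xi=x$ is constant, use the Case 1 weights instead. Then $b=0$ and the first sum in \eqref{eq:split} is $\Psi$, so $I\le Q+2nH^2$.

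\subsubsection{Proof of part (b)}

First let $X(0)$ be geometric with mean $x$. The generating function of $Y$ is
\[
\frac1{1+xw_1}=1-x\,\frac{u_1}{1+(\ell_1+x)u_1}.
\]
Let a tilde refer to the ladder with $\ell_1$ replaced by $\ell_1+x$. It satisfies \eqref{eq:interlace}, because $\tilde k_1=k_1\ell_1/(\ell_1+x)$. We have $P(Y=y)=x\tilde\nu(y)$ for $y\ne0$, and $P_0:=P(Y=0)=1/(1+xq)=1-x\tilde q$. By Lemma~\ref{lem:founder} and $\tilde\Sigma_1\succeq\Sigma/2$,
\[
x\tilde I_*\le x\min_{b}(h-b\one)^\top\tilde\Sigma_1^{-1}(h-b\one)+x\,\frac{(\one^\top\tilde\Sigma_1^{-1}h)^2}{\tilde q}\le2Q^\circ+(1-P_0)H^2 .
\]
The outcome $Y=0$ contributes
\[
\dot P_0^2/P_0=P_0(1-P_0)^2(\dot q/q)^2\le\tfrac14(1-P_0)H^2 .
\]
This proves the bound for a geometric law. The bound is linear in the initial law, and it dominates $\dot P(Y=y)^2$, which justifies differentiating a mixture. Data processing extends it to mixtures. \qed

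\subsection{Proof for Theorem \ref{thm:mono}}

Differentiate \eqref{eq:tri}, noting that $h$ is free of $\theta$:
\[
m_i\dot v_i+h_i(F_i-F_{i+1})=\dot F_i-\dot F_{i+1},\qquad \dot F_i=k_iF_i-\tfrac12c_i(\dot v_i-\dot v_{i-1}).
\]
In Case 1 we have $\dot v_0=0$, and these equations give
\begin{equation}\label{eq:vdot}
\big[(M+\tfrac12D)\dot v\big]_i=-(h_i-k_i)F_i-(k_{i+1}-h_i)F_{i+1},
\end{equation}
with the last term absent for $i=n$. In Case 2 we have $F_1=\dot F_1=0$, and the same holds with $c_1$ replaced by $0$ in $D$. In both cases the matrix is irreducible and strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse therefore has positive entries.

The right side of \eqref{eq:vdot} is nonpositive, by Lemma~\ref{lem:sign} and \eqref{eq:interlace}. To see that it is not zero, note that $x\sum_iF_i(h_i-h_{i-1})$ equals $Q$ or $Q^\circ$, which is positive under the hypotheses. So some $i$ has $F_i>0$ and $h_i>h_{i-1}$. For this $i$ we have $k_i<h_i$, because $h$ is continuous and $\lambda>0$.

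Hence $\dot v_i<0$ for all $i\geq1$, which proves the claim for $\Psi^\circ$. In Case 1, $\Psi=\sum_iv_iY_i-xF_1$ and $\dot F_1=k_1F_1-\frac12c_1\dot v_1>0$, which proves it for $\Psi$. \qed

\subsection{Proof for Theorem \ref{thm:clt}}

Let $\psi_K(\alpha',\lambda')$ be the average of $\Psi^\circ$ over the clones, computed with working values $(\alpha',\lambda')$. On compact subsets of $\mathbb R\times(0,\infty)$, the weights and their derivatives are bounded uniformly over the designs. Since $\E|Y|^2<\infty$, the uniform law of large numbers applies to $\psi_K$, to its derivatives, and to both sums in \eqref{eq:lambda}.

For every $\lambda'$, the mean of $\psi_K(\cdot,\lambda')$ vanishes at $\alpha$ because $F_1=0$. It is strictly decreasing by Theorem~\ref{thm:mono}. So $\tilde\alpha$ exists with probability tending to one and is consistent. At the true $\alpha$, and given the design, \eqref{eq:moments} shows that the $i$th terms of the numerator and denominator of \eqref{eq:lambda} have means $2x\ell_i$ and $2x\ell_i/\lambda$. Hence $\hat\lambda$ is consistent, and then so is $\hat\alpha$.

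The derivative $\partial_{\lambda'}\psi_K(\alpha,\lambda')$ is an average of independent centered terms with locally bounded variance. For small $\epsilon$ and a constant $C$ free of $K$, it follows that
\[
\E\sup_{|\lambda'-\lambda|\le\epsilon}\sqrt K\,|\psi_K(\alpha,\lambda')-\psi_K(\alpha,\lambda)|\le\int_{\lambda-\epsilon}^{\lambda+\epsilon}\sqrt K\,\E|\partial_{\lambda'}\psi_K(\alpha,\lambda')|\,d\lambda'\le C\epsilon .
\]
Therefore $\sqrt K\psi_K(\alpha,\hat\lambda)=\sqrt K\psi_K(\alpha,\lambda)+o_P(1)$, which converges in law to $N(0,\E Q^\circ)$. Between $\alpha$ and $\hat\alpha$, the derivative $\partial_{\alpha'}\psi_K(\cdot,\hat\lambda)$ converges in probability to $-\E Q^\circ$. The mean value theorem gives the result. The argument for $\Psi$ is the same, with $Q$ in place of $Q^\circ$. \qed

\subsection{Proof for Theorem \ref{thm:fixed}}

One founder carries information $I_*+\dot q^2/(1-q)$, where $q<1$. Data processing, Lemma~\ref{lem:founder} and the Sherman--Morrison formula give
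\begin{equation}\label{eq:fixed}
\frac IN\le h^\top\Sigma_1^{-1}h+\frac{(\one^\top\Sigma_1^{-1}h)^2}{1-q}=h^\top(\Sigma_1-\one\one^\top)^{-1}h .
\end{equation}
The matrix $\Sigma_1-\one\one^\top$ is positive definite, because $\one^\top\Sigma_1^{-1}\one=q<1$.

Define $L^\mu$ like $L$, with $\mu$ in place of $\lambda$ in the numerator of \eqref{eq:ml}. Then $L\preceq\rho L^\mu$. Between visits, the time derivative of $1/a$ is $-\alpha/a$, so
\[
\int_0^{T_i}\frac{\alpha(t)}{a(t)}\,dt=1-\frac1{a_i}+\sum_{1\le l<i}\frac{p_l}{(1-p_l)a_l}.
\]
Let $\phi_l$ be the vector whose $j$th entry is $0$ for $j<l$, is $1-p_l$ for $j=l$, and is $-p_l$ for $j>l$. Comparing entries with the last display gives
\[
\Sigma_1-\one\one^\top-L^\mu=\sum_{l=1}^n\frac{\phi_l\phi_l^\top}{a_lp_l(1-p_l)}\succeq0 .
\]
Hence $\Sigma-\one\one^\top=(\Sigma_1-\one\one^\top)+L\preceq(1+\rho)(\Sigma_1-\one\one^\top)$. Together with \eqref{eq:fixed}, this gives $I\le(1+\rho)Q_N$. \qed

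\end{document}
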